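# Parallel dual approaches to the minimization of strongly convex functionals under affine constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize a functional that is strongly convex in the $p$-norm, $1\le p\le2$, under affine constraints. The fast gradient method for the dual problem needs $O(\kappa^{1/2})$ successive solutions of the inner problem, where $\kappa=\max\{LR^2/\varepsilon,\,LR/\tilde\varepsilon\}$. We allow $B$ inner problems to be solved simultaneously in one round. For $p=1$ we meet the same stopping rule, under the same assumptions, in $O(1+\kappa^{1/3}+\kappa^{1/2}B^{-1/4})$ expected rounds, in every dimension. For $B\ge\kappa\ge2$ the bound becomes $O(1+(\kappa/\ln B)^{1/3})$, which we prove optimal up to an absolute constant among all randomized methods. For $1<p<2$ we obtain a gain that depends on the dimension, and we show that some such dependence is unavoidable.

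**Keywords:** primal-dual methods, fast gradient method, parallel complexity, Gaussian smoothing, Grothendieck inequality, lower bounds.

## 1. Introduction

This paper improves the main result of Anikin, Gasnikov, Dvurechensky, Tyurin and Chernov [1, Theorem 2]. That result concerns the problem
$$g(x)\to\min_{Ax=b,\ x\in Q}\tag{1}$$
and its dual
$$F(y)=\max_{x\in Q}\{\langle y,b-Ax\rangle-g(x)\}\to\min_{y\in\mathbb R^m}.\tag{2}$$
Here $A\ne0$, the set $Q\subset\mathbb R^n$ is closed and convex, and $g$ is closed and 1-strongly convex in the $p$-norm. Let $y_*$ solve (2), and put $R=\|y_*\|_2$ and $L=\max_{\|x\|_p\le1}\|Ax\|_2^2$. An *oracle call* at $y$ returns the maximizer $x(y)$ in (2) and the value $g(x(y))$. It therefore gives $F(y)$ and $\nabla F(y)=b-Ax(y)$. By [1], the fast gradient method (FGM), without knowing $R$, finds $x\in Q$ and $y$ with
$$F(y)+g(x)\le\varepsilon,\qquad\|Ax-b\|_2\le\tilde\varepsilon\tag{3}$$
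within $\sqrt{18\kappa}$ iterations, where
$$\kappa=LK,\qquad K=\max\{R^2/\varepsilon,\ R/\tilde\varepsilon\}.\tag{4}$$

We reduce the number of iterations that must follow one another. A *round* consists of at most $B$ calls, all chosen before any of their answers is seen. For $p=1$, the geometry of entropy-linear programming, we lower the exponent in the number of rounds from $1/2$ to the optimal $1/3$, for arbitrary $g$, $Q$ and $A$. The total number of calls increases, and we prove that this is unavoidable.

To our knowledge, no dimension-free bound of smaller order than $\sqrt\kappa$ was known for general $g$, for any $B$. For sequential methods this order is essentially optimal [2, 3]. In the standard settings, parallel calls also give no polynomial gain in high dimension [4, 5]. The parallel methods of [6–8] depend polynomially on the dimension; those of [7, 8] take $\tilde O(m^{1/3}(GR/\varepsilon)^{2/3})$ rounds for a $G$-Lipschitz function.

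Faster methods are known under additional structure. When $g$ is the entropy on the whole simplex, $\tilde O((LR^2)^{1/3})$ Newton-type steps suffice [9], and there are related results for games on the simplex [10, 11]. These works use the explicit form of the entropy. Cube-root complexities are also known for quadratics with bounded trace [12] and for minimization over a ball of the 1-norm [13, 14]. None of this structure is assumed here.

In Section 2 we construct a parallel variant of FGM whose rate depends on the trace of the Hessian, and we establish its primal-dual property. The method builds on known devices: Gaussian smoothing with a decreasing radius [6], acceleration by steps within small balls [7, 9], reweighting of stored gradients [7, 8], and damping of the momentum [15]. In Section 3 we bound the trace for problem (2) by the little Grothendieck inequality and derive the main result, Theorem 2. Section 4 contains the lower bounds.

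## 2. Primal-dual property of a parallel fast gradient method

Below, $\|\cdot\|$ is the Euclidean norm, and $\xi,\xi_j,\xi_j'$ are independent standard Gaussian vectors in $\mathbb R^m$. In this section $F$ is any convex function with $L$-Lipschitz gradient such that, for some $T\ge L$,
$$\mathbb E\langle\nabla F(y+r\xi),\xi\rangle\le Tr\qquad\text{for all }y\text{ and }r\ge0.\tag{5}$$
For $F\in C^2$, Gaussian integration by parts shows that (5) holds whenever $\operatorname{tr}\nabla^2F\le T$.

Put $F_r(y)=\mathbb EF(y+r\xi)$. This function is convex in $y$. Its derivative in $r$ is the left side of (5), which is nonnegative because $\nabla F$ is monotone. Hence
$$F\le F_{r'}\le F_r\le F+Tr^2/2\qquad(0\le r'\le r).\tag{6}$$
Take expectations at $y=c+w+r\xi$ in the standard inequality
$$\|\nabla F(y)-\nabla F(c)\|^2\le2L\,[F(y)-F(c)-\langle\nabla F(c),y-c\rangle].$$
By (6) and the Lipschitz property, this gives
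$$\mathbb E\|\nabla F(c+w+r\xi)-\nabla F(c)\|^2\le L\,(Tr^2+L\|w\|^2).\tag{7}$$

We first describe one step of the method. Fix $\rho>0$ and $\theta\ge1$, and put $\tau=\rho/\sqrt\theta$. The step receives a point $c$ and numbers $\alpha\in(0,1]$ and $\bar a>0$. Write
$$r=\alpha\tau,\qquad\hat a(v)=\min\Big\{\bar a,\frac{\rho}{2\|v\|}\Big\},\qquad h(v)=-2\hat a(v)v,\qquad\gamma_j=\frac2{j+1},\qquad\lambda_j=\frac{2j}{B(B+1)}.$$

> **STEP**$(c,\alpha,\bar a)$
>
> 1. Compute $v_0=\nabla F(c)$ and $\nabla F(c+r\xi_j)$, $j=1,\dots,B$.
> 2. For $j=1,\dots,B$, with no further calls, put $h_j=h(v_{j-1})$, $u_j=c+\alpha h_j$ and
> $$d_j=v_0+\exp\Big(\frac{\langle h_j,\xi_j\rangle}\tau-\frac{\|h_j\|^2}{2\tau^2}\Big)\big(\nabla F(c+r\xi_j)-v_0\big),\qquad v_j=(1-\gamma_j)v_{j-1}+\gamma_jd_j.$$
> 3. Compute the affine functions $\ell_j$ tangent to $F$ at $u_j+r\xi'_j$, $j=1,\dots,B$.
> 4. Return $a=\hat a(v_B)$, $u=\sum_j\lambda_ju_j$ and $\ell=\sum_j\lambda_j\ell_j$.

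The step takes three rounds. Note that $\|h_j\|\le\rho$ and
$$v_B=\sum_j\lambda_jd_j,\qquad\sum_j\lambda_j=1,\qquad\sum_j\lambda_j^2\le\frac2B,\qquad\sum_j\lambda_j\gamma_j\le\frac4B.$$

The exponential in $d_j$ is the density of $N(h_j/\tau,I)$ with respect to $N(0,I)$. Its square is $e^{\|h_j\|^2/\tau^2}$ times the density of $N(2h_j/\tau,I)$. Apply (7) with $w=2\alpha h_j$, and use $\tau\le\rho$ and $L\le T$. Conditionally on $\xi_1,\dots,\xi_{j-1}$, we obtain
$$\mathbb Ed_j=\nabla F_r(u_j),\qquad\mathbb E\|d_j-v_0\|^2\le\sigma^2:=5e^\theta LT\alpha^2\rho^2.$$
By convexity $\mathbb E\|v_{j-1}-v_0\|^2\le\sigma^2$, so $\mathbb E\|d_j-v_{j-1}\|^2\le4\sigma^2$. Put
$$e_j=d_j-\nabla F_r(u_j),\qquad e_j'=\nabla\ell_j-\nabla F_r(u_j).$$
The sequence $e_1,\dots,e_B,e'_1,\dots,e_B'$ consists of martingale differences with second moments at most $\sigma^2$. For $e_j'$ this follows from (7) with $c=u_j$ and $w=0$. Consequently
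$$\mathbb E\|\nabla\ell-v_B\|^2\le4\sigma^2/B.\tag{8}$$

Consider the Huber function
$$\Psi(v)=\max_{\|h\|\le\rho}\{-\langle v,h\rangle-\|h\|^2/(4\bar a)\}.$$
The maximum is attained at $h(v)$. Thus $\nabla\Psi=-h$ is $2\bar a$-Lipschitz, and $\hat a(v)\|v\|^2\le\Psi(v)\le-\langle v,h(v)\rangle$. As in the analysis of the conditional gradient method, it follows that
$$\Psi(v_j)\le(1-\gamma_j)\Psi(v_{j-1})-\gamma_j\langle d_j,h_j\rangle+\bar a\gamma_j^2\|d_j-v_{j-1}\|^2.$$
Since $\gamma_1=1$, unrolling this recursion gives
$$\sum_j\lambda_j\langle\nabla F_r(u_j),h_j\rangle\le-a\|v_B\|^2+\mathcal E,\tag{9}$$
where
$$\mathcal E=\Big|\sum_j\lambda_j\langle e_j,h_j\rangle\Big|+\bar a\sum_j\lambda_j\gamma_j\|d_j-v_{j-1}\|^2,\qquad\mathbb E\mathcal E\le\rho\sigma\sqrt{\frac2B}+\frac{16\bar a\sigma^2}B.$$

Let $\bar\ell\le F_r$ be the average, with weights $\lambda_j$, of the tangents to $F_r$ at the points $u_j$. By convexity and (9),
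$$F_r(u)\le\sum_j\lambda_jF_r(u_j)\le\bar\ell(c)-\alpha a\|v_B\|^2+\alpha\mathcal E.$$
Now let $c=(1-\alpha)y+\alpha z$, so that $\bar\ell(c)\le(1-\alpha)F_r(y)+\alpha\bar\ell(z)$. We use three more facts.

- The number $a$ does not depend on the $\xi_j'$. By (5), the mean of $\ell(z)$ over the $\xi_j'$ is at least $\bar\ell(z)-Tr^2$.
- We have $\frac12\|\nabla\ell\|^2\le\frac34\|v_B\|^2+\frac32\|\nabla\ell-v_B\|^2$.
- If $a<\bar a$, then $\frac14a^2\|v_B\|^2=\rho^2/16$.

Put $\delta=\bar a\sigma/\sqrt B$. Together with (8) and $a\le\bar a$, these facts yield
$$\mathbb E\Big[\frac a\alpha\big(F_r(u)-(1-\alpha)F_r(y)\big)-a\ell(z)+\frac{a^2}2\|\nabla\ell\|^2+\frac{\rho^2}{16}\mathbf 1_{\{a<\bar a\}}\Big]\le\bar aTr^2+\sqrt2\,\rho\delta+22\delta^2.\tag{10}$$

We can now describe the parallel fast gradient method. Its inputs are the number of steps $N$, a radius $\hat R>0$ and $\theta\ge1$. Put
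$$\rho^2=\frac{80\hat R^2}N,\qquad\beta=10^{-4}\min\Big\{\frac\theta T,\ \frac1N\sqrt{\frac B{e^\theta LT}}\Big\}.\tag{11}$$

> **PFGM** ($y^0=z^0=0$, $S_0=0$). For $k=0,\dots,N-1$:
>
> 1. $t_k=(S_k/\beta)^{1/3}$, $\quad\bar a_k=\beta(t_k+1)^3-S_k$, $\quad\alpha_k=\bar a_k/(S_k+\bar a_k)$.
> 2. $(a_k,u^k,\ell^k)=\text{STEP}\big((1-\alpha_k)y^k+\alpha_kz^k,\ \alpha_k,\ \bar a_k\big)$.
> 3. $S_{k+1}=S_k+a_k$, $\quad z^{k+1}=z^k-a_k\nabla\ell^k$, $\quad y^{k+1}=y^k+\dfrac{a_k}{\alpha_kS_{k+1}}(u^k-y^k)$.

Call step $k$ *short* if $a_k<\bar a_k$. We have $t_k\le t_{k+1}\le t_k+1$, with equality on the right unless the step is short. Hence the radii
$$r_k=\alpha_k\tau=\big(1-t_k^3/(t_k+1)^3\big)\tau,\qquad k=0,\dots,N,$$
do not increase. For $k<N$ we also have $\bar a_k\le3\beta(t_k+1)^2$, $\alpha_k\le3/(t_k+1)$ and $t_k+1\le N$. By (11), at every step
$$\bar a_kTr_k^2\le\frac{27\beta T\rho^2}\theta\le0.0027\rho^2,\qquad\delta\le9\beta N\rho\sqrt{\frac{5e^\theta LT}B}\le0.0021\rho.$$
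So the right side of (10) is at most $\rho^2/160$.

Introduce
$$\Phi_k=\min_y\Big\{\frac12\|y\|^2+\sum_{i<k}a_i\ell^i(y)\Big\},\qquad D_k=S_kF_{r_k}(y^k)-\Phi_k.$$
The minimum is attained at $z^k$, so
$$\Phi_{k+1}=\Phi_k+a_k\ell^k(z^k)-\frac{a_k^2}2\|\nabla\ell^k\|^2.$$
The inequality $a_k\le\bar a_k$ implies $a_k\le\alpha_kS_{k+1}$. Thus $y^{k+1}$ lies between $y^k$ and $u^k$, and by (6)
$$S_{k+1}F_{r_{k+1}}(y^{k+1})\le S_kF_{r_k}(y^k)+\frac{a_k}{\alpha_k}\big(F_{r_k}(u^k)-(1-\alpha_k)F_{r_k}(y^k)\big).$$

All these quantities are integrable, because the weights are bounded and $\nabla F$ is Lipschitz. Apply (10) conditionally on the past and sum over $k$, starting from $D_0=0$. If $J$ is the number of short steps, we get $\mathbb E[D_N+\rho^2J/16]\le N\rho^2/160$. By (11) this reads
$$\mathbb E\Big[\Big(D_N+\frac{\hat R^2}2\Big)+\frac{5\hat R^2J}N\Big]\le\hat R^2.$$

Suppose that $F$ has a minimizer $y_*$ with $\|y_*\|\le\hat R$. Then $\Phi_N\le\hat R^2/2+S_NF(y_*)$, so both summands are nonnegative. By Markov's inequality their sum is at most $4\hat R^2$ with probability at least $3/4$. In that event $D_N\le\frac72\hat R^2$ and $t_N\ge N-J\ge N/5$. This proves the following statement.

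**Theorem 1.** *Let $F$ be convex with $L$-Lipschitz gradient, satisfy (5) with $T\ge L$, and have a minimizer of norm at most $\hat R$. Then PFGM takes $3N$ rounds, and with probability at least $3/4$*
$$S_N\ge\frac{\beta N^3}{125},\qquad S_NF(y^N)\le\min_y\Big\{\frac12\|y\|^2+\sum_{k<N}a_k\ell^k(y)\Big\}+\frac72\hat R^2.\tag{12}$$

**Remark 1.** Besides the oracle calls, a step needs $O(Bm)$ arithmetic operations. Only the calls are counted as parallel, as in [7, 8]. The recursion in line 2 of STEP is sequential, and we make no claim about arithmetic depth.

## 3. Application to strongly convex minimization under affine constraints

We return to problems (1) and (2). The trivial choice $T=mL$ would bring in the dimension, so we first find a better one.

Let $1/p+1/q=1$, and let $A_1,\dots,A_n$ be the columns of $A$. Write
$$F(y)=\langle b,y\rangle+\phi(-A^Ty),\qquad\phi(s)=\max_{x\in Q}\{\langle s,x\rangle-g(x)\}.$$
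Strong convexity of $g$ gives the standard bound $\|\nabla\phi(s)-\nabla\phi(s')\|_p\le\|s-s'\|_q$. In particular, $\nabla F$ is $L$-Lipschitz. We claim that (5) holds with
$$T=\frac\pi2\,\big\|(\|A_1\|,\dots,\|A_n\|)\big\|_q^2.\tag{13}$$
Hölder's inequality and $\|A_i\|^2\le L$ give $L\le T\le\frac\pi2n^{2/q}L$. For $p=1$ we have $T=\frac\pi2L$.

The claim follows from the classical argument for the little Grothendieck inequality, known in optimization as Nesterov's $\pi/2$ theorem [16]. Suppose first that $\phi\in C^2$. Its Hessian $H$ at any point satisfies $0\le\langle Hs,s\rangle\le\|s\|_q^2$ for all $s$. Take
$$s_i=\|A_i\|\operatorname{sign}\langle A_i,\xi\rangle.$$
Then $\mathbb E\,s\xi^T=\sqrt{2/\pi}\,A^T$, so $s-\sqrt{2/\pi}\,A^T\xi$ is uncorrelated with $\xi$. Hence $\mathbb E\,ss^T\succeq\frac2\pi A^TA$, and
$$\operatorname{tr}\nabla^2F=\operatorname{tr}(HA^TA)\le\frac\pi2\,\mathbb E\langle Hs,s\rangle\le T.$$
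This gives (5). In general, convolve $\phi$ with a smooth probability density of small support. The convolution retains convexity and the Lipschitz bound on the gradient. As the support shrinks to the origin, the gradients converge uniformly, so (5) passes to the limit.

Next we recover the primal solution. The tangent to $F$ at a point $w$ is
$$y\mapsto\langle y,b-Ax(w)\rangle-g(x(w)).$$
Average the points $x(w)$ obtained in line 3 of STEP, over all $k$ and $j$, with weights $a_k\lambda_j/S_N$. Call the result $x^N\in Q$. Let $\bar g^N\ge g(x^N)$ be the same average of the values $g(x(w))$. Then
$$\sum_{k<N}a_k\ell^k(y)=S_N\big(\langle y,b-Ax^N\rangle-\bar g^N\big).$$

Put $\zeta=S_N\|Ax^N-b\|$. The second inequality in (12) becomes
$$S_N\big(F(y^N)+\bar g^N\big)+\zeta^2/2\le\tfrac72\hat R^2.$$
On the other hand, by (2),
$$F(y_*)+g(x)\ge-R\|Ax-b\|\qquad\text{for all }x\in Q.\tag{14}$$
For $\hat R\ge R$ we get $\zeta^2/2-\hat R\zeta\le\frac72\hat R^2$, and so $\zeta\le4\hat R$. Thus, with probability at least $3/4$,
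$$F(y^N)+\bar g^N\le\frac{500\hat R^2}{\beta N^3},\qquad\|Ax^N-b\|\le\frac{500\hat R}{\beta N^3}.\tag{15}$$

It remains to dispense with the knowledge of $R$.

> **PFGM with restarts.** For $N=1,2,4,\dots$:
>
> 1. Choose $\theta\ge1$ to maximize $\beta$ in (11).
> 2. Determine $\hat R$ from $500\max\{\hat R^2/\varepsilon,\ \hat R/\tilde\varepsilon\}=\beta N^3$.
> 3. Run PFGM with fresh random vectors, and compute $F(y^N)$.
> 4. Stop if $F(y^N)+\bar g^N\le\varepsilon$ and $\|Ax^N-b\|\le\tilde\varepsilon$.

A stage takes at most $4N$ rounds, and the test implies (3). The quantity $\beta N^3$ increases with $N$. Let $N_0$ be the first power of two for which $\beta N^3\ge500K$. By (11), for every $\theta\ge1$,
$$N_0\le2\max\Big\{1,\ (5\cdot10^6\,TK/\theta)^{1/3},\ (5\cdot10^6K)^{1/2}(e^\theta LT/B)^{1/4}\Big\}.$$
Every stage with $N\ge N_0$ has $\hat R\ge R$, so by (15) it passes the test with probability at least $3/4$. The expected number of rounds is therefore at most
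$$8N_0+4N_0\sum_{i\ge1}2^i4^{-i}=12N_0.$$

For $p=1$ two choices of $\theta$ are useful. The first is $\theta=1$. The second, for $B\ge\max\{\kappa,2\}$, is $\theta=1+\frac16\ln B$. With the second choice,
$$(e^\theta\kappa^2/B)^{1/4}\le e^{1/4}\kappa^{1/3}B^{-1/24}=O\big((\kappa/\ln B)^{1/3}\big).$$
We have proved the main result.

**Theorem 2.** *Let $g$ be 1-strongly convex in the $p$-norm, $1\le p\le2$, and let problem (2) have a solution. Let $K$, $\kappa$ and $T$ be given by (4) and (13). For every $B\ge1$, PFGM with restarts stops almost surely, and its output satisfies (3). The expected number of rounds is*
$$O\Big(\min_{\theta\ge1}\Big\{1+\Big(\frac{TK}\theta\Big)^{1/3}+\Big(\frac{e^\theta LTK^2}B\Big)^{1/4}\Big\}\Big).$$
*In particular, for $p=1$ it is*
$$O\big(1+\kappa^{1/3}+\kappa^{1/2}B^{-1/4}\big)\qquad\text{for all }B\ge1,\tag{16}$$
$$O\big(1+(\kappa/\ln B)^{1/3}\big)\qquad\text{for }B\ge\max\{\kappa,2\}.\tag{17}$$
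*All implied constants are absolute, and the method does not use $R$.*

**Remark 2.** For $B=1$, bound (16) has the order obtained in [1]. For $B=\lceil\kappa^{2/3}\rceil$ and $\kappa\ge1$, it gives $O(\kappa^{1/3})$ rounds and $O(\kappa)$ calls in expectation. Neither $m$ nor $n$ appears, even logarithmically. The bound covers, for example, the entropy plus any closed convex term on any closed convex subset of the simplex. The dual function of such a problem need not be twice differentiable.

**Remark 3.** For $1<p<2$ and $B\ge\kappa$, the choice $\theta=1$ gives $O(1+(n^{2/q}\kappa)^{1/3})$ rounds. This improves on $\sqrt\kappa$ when $n\ll\kappa^{q/4}$. The absolute constants above are large and have not been optimized. By alternating rounds of our method with iterations of FGM, one keeps the better of the two bounds up to a small constant factor.

## 4. Lower bounds

Consider any randomized method that makes $N$ rounds of at most $B$ calls and then outputs a point $y$. It knows $A$, $b$ and an upper bound $R$ on $\|y_*\|$. It learns about $g$ and $Q$ only from the oracle. Its computations and the locations of its calls are unrestricted. Put $\nu=N+1$, and regard the output as a call in round $\nu$.

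We take $m=n$, $A=-I$ and $b=0$, so that $L=1$. Other values of $L$ and $R$ are obtained by multiplying $A$ by a scalar and replacing $g(x)$ by $t^2g(x/t)$. These changes preserve the ratio $(F(y)-F(y_*))/(LR^2)$.

The examples are maxima of shifted coordinates, as in [4], smoothed locally, as in [3]. Put
$$\omega(x)=\frac1{2M}\|x\|_{\bar p}^2,\qquad(\bar p,M)=\begin{cases}(p,\ p-1),&p>1,\\ \big(1+1/\ln n,\ 1/(e^2\ln n)\big),&p=1,\ n\ge3.\end{cases}$$
We use the classical fact that $\frac12\|x\|_{\bar p}^2$ is $(\bar p-1)$-strongly convex in the $\bar p$-norm for $1<\bar p\le2$. In the second case we also use $\|x\|_{\bar p}\le\|x\|_1\le e\|x\|_{\bar p}$. It follows that $\omega$ is 1-strongly convex in the $p$-norm. Moreover, $\|x\|_p\le M$ implies $\|\nabla\omega(x)\|_\infty\le1$ and $\omega(x)\le M/2$.

Let $f\ge0$ be a polyhedral convex function that is $M$-Lipschitz in the $q$-norm, and let $f^*$ be its conjugate. Take
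$$g=f^*+\omega,\qquad Q=\operatorname{dom}f^*\subset\{x:\|x\|_p\le M\}.$$
The resulting problem has two properties.

**(a)** We have $f-M/2\le F\le f$. If $f(y_*)=0$, then $y_*$ minimizes $F$ and $F(y_*)=0$.

The first assertion holds because $0\le\omega\le M/2$ on $Q$. The second follows from $F\ge-g(0)=0$.

**(b)** The answer at $y$ is determined by the values of $f$ in any neighbourhood of the cube $\{y':\|y'-y\|_\infty\le1\}$.

Indeed, $x=x(y)$ is characterized by $x\in\partial f(y')$, where the point $y'=y-\nabla\omega(x)$ lies in this cube. Also, $g(x)=\langle x,y'\rangle-f(y')+\omega(x)$.

**First example: one new coordinate per round.** We conceal the later coordinates with a function $W$, which plays the role of the wall function of [7]. Let $d\ge12\nu^2$ be an integer and let $n=4\nu^2Bd$. Define $W(y)$ as the larger of 1 and the average of the $d$ largest numbers $|y_j|$. Fewer than $d$ coordinates satisfy $|y_j|>W(y)$. The function $W$ is polyhedral and convex. It is $d^{-1/q}$-Lipschitz in the $q$-norm and 1-Lipschitz in the $\infty$-norm.

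Choose $j_1,\dots,j_\nu$ independently and uniformly from $\{1,\dots,n\}$, and put
$$f_t(y)=\gamma\max\Big\{0,\ \max_{k\le t}\big[y_{j_k}+7(\nu+1-k)W(y)+5\nu\big]\Big\},\qquad\gamma=\frac M{1+7\nu d^{-1/q}}.$$
All the $f_t$ are $M$-Lipschitz. Take $f=f_\nu$. Let $y_*$ equal $-12\nu$ in the coordinates $j_1,\dots,j_\nu$ and zero elsewhere. Then $W(y_*)=1$, $f(y_*)=0$ and $\|y_*\|^2\le R^2:=144\nu^3$.

Simulate the method, answering the calls of round $t$ with $f_t$ in place of $f$. In the simulation, the calls of round $t$ are independent of $j_t,\dots,j_\nu$. So, with probability at least $1-\nu^2Bd/n=3/4$, every call $y$ of every round $t$ satisfies
$$|y_{j_k}|\le W(y)\qquad\text{for all }k\ge t.$$
In this event, for $\|y'-y\|_\infty\le1$ and $k\ge t$,
$$|y'_{j_k}|\le W(y')+2\le3W(y').$$
The term with index $t$ then strictly exceeds all later terms throughout the cube. By (b) and induction on $t$, the simulation coincides with the true run. At the output, (a) and $M\le8\nu\gamma$ give
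$$F(y)-F(y_*)\ge5\nu\gamma-M/2\ge\nu\gamma.$$

For $p=1$ take $d=12\nu^2$. For $p>1$ take $d=\lceil(7\nu)^q\rceil$. The error is then at least, respectively,
$$\frac{R^2}{1152e^2\,\nu^3\ln(48\nu^4B)}\qquad\text{and}\qquad\frac{(p-1)R^2}{288\,\nu^2}.\tag{18}$$

**Second example: the effect of the size of a round.** Let $p=1$, $\Delta=100\nu$ and $n=24\Delta B$. A bar will denote the average of the coordinates of a vector. Let $\eta_1,\dots,\eta_n$ be independent exponential variables with mean $24\Delta$, and put
$$f(y)=M\max\Big\{0,\ -\bar y-\Delta/4,\ \max_j(y_j-\eta_j)+\Delta\Big\},\qquad(y_*)_j=-\max\{0,\Delta-\eta_j\}.$$
The density of $\eta_j$ is at most $1/(24\Delta)$. Hence $\mathbb E(-\bar y_*)\le\Delta/48$ and $\mathbb E\|y_*\|^2\le B\Delta^3/3$. By Markov's inequality, with probability at least $5/6$,
$$f(y_*)=0,\qquad\|y_*\|^2\le R^2:=4B\Delta^3.\tag{19}$$

We disclose the $\eta_j$ gradually through lower bounds $w_j\le\eta_j$, initially zero. Call $j$ *found* once $w_j=\eta_j$. Each round is processed as follows.

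1. Take its calls $y$ one at a time. Decrease a level $\mu$ continuously from $+\infty$, raising $w_j$ to $\max\{w_j,y_j-\mu\}$ for every unfound $j$. Stop as soon as a new index is found. If all indices are already found, do nothing.
2. After the last call, replace every $w_j$ by $\min\{\eta_j,w_j+3\}$.

Let $\mu$ be the final level for a call $y$. Some found index $i$ has $y_i-\eta_i=\mu$. Every index $j$ still unfound at the end of the round has $y_j-\eta_j<\mu-3$. By (b), the answers, and hence the next calls, depend on $\eta$ only through the disclosed information.

The exponential law has no memory. So, given the disclosed information, the differences $\eta_j-w_j$ at unfound indices are independent exponentials with mean $24\Delta$. While a call is processed, the probability of raising $\sum_jw_j$ by $s$ without finding an index is thus $e^{-s/(24\Delta)}$. Each call therefore adds at most $24\Delta$ to this sum in expectation. After all $\nu$ rounds,
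$$\mathbb E\bar w\le\nu\,(24\Delta B+3n)/n=4\nu.$$

Hence, with probability at least $3/4$, both (19) and $\bar w\le48\nu$ hold. Once the output $y$ has been processed,
$$\max_j(y_j-\eta_j)\ge\max_j(y_j-w_j)\ge\bar y-\bar w.$$
Averaging the last two terms in the definition of $f$ gives $f(y)\ge\frac M2(75\nu-\bar w)$. By (a), in the event above,
$$F(y)-F(y_*)\ge13M\nu=\frac{13R^2}{4\cdot10^6e^2\,B\nu^2\ln(2400\nu B)}.\tag{20}$$

In each example, averaging over the random problem shows that some fixed admissible problem has the stated error with probability at least $3/4$. From (18) and (20) we obtain the following result.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $1\le p\le2$, $L,R>0$, $B\ge1$, $N\ge0$ and $\nu=N+1$. For every randomized method with $N$ rounds of at most $B$ calls, there is a problem (1) with constant $L$ and $\|y_*\|\le R$ on which, with probability at least $3/4$,*
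$$F(y)-F(y_*)\ge\frac{cLR^2}{\ln(2\nu B)}\max\Big\{\frac1{\nu^3},\frac1{B\nu^2}\Big\}\qquad\text{if }p=1,$$
$$F(y)-F(y_*)\ge\frac{c\,(p-1)LR^2}{\nu^2}\qquad\text{if }p>1.$$

**Remark 4 (optimality).** Let $\tilde\varepsilon=\varepsilon/R$, so that the two terms in (4) coincide. By (14), condition (3) implies $F(y)-F(y_*)\le2\varepsilon$. Theorem 3 therefore applies to any method that must achieve (3), truncated after $N$ rounds.

Let $p=1$ and $B\ge\kappa\ge2$. For $\nu\le\kappa$ we have $\ln(2\nu B)\le3\ln B$. So, in the worst case, the expected number of rounds is at least
$$\tfrac34\big\lfloor c'(\kappa/\ln B)^{1/3}\big\rfloor$$
for an absolute constant $c'>0$. This matches (17), including the logarithm.

For each fixed $p>1$, Theorem 3 shows that the order $\sqrt\kappa$ cannot be improved uniformly in the dimension, whatever $B$ is. Within the range of [1], a dimension-free gain in order is thus possible exactly when $p=1$.

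**Remark 5 (the price of fewer rounds).** In the setting of Remark 4 with $p=1$ and any $B$, Theorem 3 also requires $B\nu^2\ln(2\nu B)\ge c\kappa/2$. So the bound of [1] is optimal for $B=1$ up to a factor $\sqrt{\ln\kappa}$, even with randomization. Any polynomial saving in rounds forces a polynomial increase in the call budget $B\nu$.

Reaching $O(\kappa^{1/3})$ rounds requires $B=\Omega(\kappa^{1/3}/\ln\kappa)$, while our method uses $B=O(\kappa^{2/3})$. We have not determined the smallest sufficient $B$.
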